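# Active Representation Learning over a Continuous Task Space: Sharp Sample Complexity and the Cost of Finding Informative Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In active representation learning, a learner chooses which source tasks to sample in order to learn features for a distribution of target tasks. For a bilinear model with a ball of source tasks, Chen, Huang, Du, Jamieson and Shi (2023) proved a source sample complexity with leading term $\widetilde O(kd\,(k^*)^2\min\{k^*,\kappa^2\}\max_i\|W_i^*\|^2\varepsilon^{-2})$ and a second term of order $\varepsilon^{-4/3}$. Here $d$, $k$ and $k^*$ are the input, representation and target dimensions, $\kappa$ is a condition number, and $W^*$ is the source–target relevance matrix.

We reduce the leading term to essentially $\sigma^2(d-k)\|W^*\|_*^2\varepsilon^{-2}$, where $\|\cdot\|_*$ is the nuclear norm. This saves a factor of at least $k\min\{k^*,\kappa^2\}$. It is optimal around every instance, with a constant that is sharp as $d$ grows. We also reduce the second term to order $\varepsilon^{-1}$ and prove that this term is unavoidable. For a uniformly spread target and a well-conditioned $m$-dimensional source space, the minimax complexity is

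$$\widetilde\Theta\Big(\frac{k^2d}{m\varepsilon^2}+\frac{k^{3/2}\sqrt d}{\varepsilon}+kd\Big).$$

The number of target samples needed to select sources does not depend on $\varepsilon$, and their environments need not be known.

## 1 Introduction

A representation shared across tasks lets a learner solve a new task from few samples. When source tasks are indexed by a parameter that the learner controls, such as the wind speed in a flight experiment, the choice of that parameter determines how much source data is needed.

The passive problem, in which the source tasks are fixed, is now well understood for linear representations. The first guarantees [4, 5] were followed by sharp or nearly sharp rates [6, 7, 8]. Less is known about the active problem. Chen, Du and Jamieson [2] and Wang et al. [3] treated finitely many sources and one target. The lower bounds in [3] concern particular sampling rules. Chen et al. [1] allowed a continuous source space and a distribution of targets. To our knowledge, their Theorem 4.1 is still the best guarantee in that setting.

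That theorem leaves three questions. First, it has no matching lower bound, and its authors ask whether the factor $\min\{k^*,\kappa^2\}$ can be removed efficiently. Second, its lower-order terms grow with the dimension of the source space, although a large source space is where active sampling should help most. Third, it needs a growing number of target samples from known environments. Whether known environments are necessary is posed as an open problem in [1, Remark 2.1]. We answer all three.

Several of our ingredients come from earlier work. The three-stage outline is that of [1], and square-root allocation is classical in optimal design [9]. Our warm-up is a noisy power method [10]. Its use with adaptively chosen measurements follows Huang et al. [11], and Lattimore and Hao [12] found a similar benefit of adaptivity. Our lower bounds use Gaussian priors, as is common for linear bandits [13], and one step resembles the method of mixtures [14].

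### 1.1 Summary of contributions

- We give an algorithm, built from least squares and singular value decompositions, whose leading cost is governed by the nuclear norm of the relevance matrix. It needs neither a bound on the condition number nor target samples from known environments (Theorem 4.1).
- We prove that no adaptive learner has a smaller leading term, up to a factor $1+O(d^{-1/2})$, on a neighbourhood of any instance (Theorem 4.2).
- We identify a search cost of order $\varepsilon^{-1}$ and prove it necessary for every target covariance (Theorem 4.3). In the first benchmark of [1], this determines the minimax complexity up to logarithms for all $\varepsilon$ below a constant (Corollary 4.4).

## 2 Preliminary

**Tasks and data generation.** We use the bilinear model of [1, Section 4]. A sample from task $w\in\mathbb R^{d_W}$ is a pair $(x,y)$ with

$$y=x^\top UB_Ww+\xi,\qquad x\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,\sigma^2),$$

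where $x$ and $\xi$ are independent. The unknowns are $U\in\mathbb R^{d\times k}$, which has orthonormal columns, and $B_W\in\mathbb R^{k\times d_W}$. In [1], $U$ and $d$ are called $B_X$ and $d_X$.

The source space is the unit ball in the first $m$ coordinates. We write $A$ for the first $m$ columns of $B_W$ and put $H=AA^\top$. The target space $\mathcal W_{\rm target}$ is the unit ball of an $m_T$-dimensional subspace and carries a distribution $\nu$.

**Data collection protocol.** The learner adaptively chooses a source task and then receives a fresh sample from it. It also holds a *pilot* of $\dot n$ target samples, of one of two kinds.

- A *known-environment* pilot, as in [1], is divided equally among the tasks of an orthonormal basis of the target space. In this case $\nu$ is known.
- A *mixed* pilot consists of pairs $(x,y)$, each from an independent and unobserved task $w_0\sim\nu$.

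**Source–target relevance.** Let $\Sigma=\mathbb E_{w_0\sim\nu}[B_Ww_0w_0^\top B_W^\top]$ and $k^*=\operatorname{rank}\Sigma\ge1$. Call $S$ a *factor* if $SS^\top=\Sigma$. Define

$$W^*=A^+S,\qquad L=\|W^*\|_*=\|H^{-1/2}S\|_*.$$

The value $L$ does not depend on the factor. If the columns of $S$ are the scaled eigenvectors $\sqrt{\lambda_i}u_i$ of $\Sigma$, the columns of $W^*$ are the vectors $W_i^*$ of [1]. Hence

$$L\le\sum_i\|W_i^*\|\le k^*\max_i\|W_i^*\|.\tag{1}$$

**Other notations.** For matrices, $\|\cdot\|$ is the operator norm, $\sigma_j(\cdot)$ is the $j$-th largest singular value, and $\operatorname{orth}(\cdot)$ is an orthonormal basis of the column space. We put $D=d-k$. The letters $C,c$ denote positive absolute constants. In our bounds, $\widetilde O$ hides such constants and powers of $\log(2dm/\delta)$.

### 2.1 Goals

The learner returns $\hat B\in\mathbb R^{d\times k}$ with orthonormal columns. Its representation error is

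$$\mathcal R(\hat B)=\mathbb E_{w_0\sim\nu}\|(I-\hat B\hat B^\top)UB_Ww_0\|^2=\|(I-\hat B\hat B^\top)US\|_F^2.$$

The goal is $\mathcal R(\hat B)\le\varepsilon^2$ with as few source samples as possible.

This controls the excess risk after fine-tuning. Suppose a head is fitted by least squares on $n_{\rm target}\ge k+2$ fresh samples of $w_0\sim\nu$. By Lemma A.1, the expected excess risk is exactly

$$\mathcal R(\hat B)+\frac{k\,(\sigma^2+\mathcal R(\hat B))}{n_{\rm target}-k-1}.$$

The analysis in [1] bounds the same two contributions, and our fine-tuning budget $O(k+\sigma^2k\varepsilon^{-2})$ is of the same order as theirs. If all targets share one head, the approximation error relative to the best shared predictor is at most $\mathcal R(\hat B)$, by Jensen's inequality.

## 3 A three-stage framework

- **Coarse exploration.** We run a power method in a small random subspace of the source space. It yields a matrix $\hat U$ for which $M=\hat U^\top U$ is well conditioned. Constant accuracy is enough. In the features $\hat U^\top x$, the pair $(A,S)$ becomes $(MA,MS)$, and the relevance matrix is unchanged because $(MA)^+MS=A^+S$.
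- **Search for informative sources.** A random $r$-dimensional subspace retains about an $r/m$ fraction of the squared source signal. Finding the best $k$ tasks in it has a cost linear in $r$. We double $r$ until this cost reaches the predicted cost of the last stage. This balance produces the $\varepsilon^{-1}$ term.
- **Target-aware sampling.** We sample along the singular vectors of the estimated relevance matrix, in proportion to its singular values. The output is the span of the $k$ resulting least-squares estimates. The analysis uses only norms of this matrix, so it needs no eigengap.

## 4 A theoretical analysis for a ball of source tasks

### 4.1 Assumptions

**Assumption 4.1.** The learner knows $k$, $\sigma>0$, and numbers $s,\tau,b$ such that

$$0<s\le\sigma_k(A),\qquad \tau^2\ge\sigma^2+\frac{\|A\|_F^2}{m},\qquad b\ge\sup_{w\in\mathcal W_{\rm target}}\|B_Ww\|.$$

In [1], the noise level and the column norms of $B_W$ are $\Theta(1)$, and bounds $\underline\sigma,\bar\kappa$ are known. There one can take $s=\underline\sigma$, $\tau=O(1)$ and $b=\bar\kappa$.

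We measure the pilot by its accuracy. It has *accuracy $\eta$* if the following holds for every fixed orthonormal $\hat U\in\mathbb R^{d\times k}$ with $M=\hat U^\top U$ invertible. With probability at least $1-\delta/4$, the pilot yields a matrix $\hat S$ such that

$$\|\hat S-MS\|_F\le\eta\quad\text{for some factor }S.\tag{2}$$

Put $\ell_0=\lceil8\log(4/\delta)\rceil$. Lemma A.2 gives explicit estimators with

$$\eta^2=C(\sigma^2+b^2)\times\begin{cases}km_T\ell_0/\dot n&\text{for a known-environment pilot with }\dot n\ge m_T\ell_0,\\ k^{3/2}\sqrt{\ell_0/\dot n}&\text{for a mixed pilot with }\dot n\ge\ell_0.\end{cases}\tag{3}$$

### 4.2 Algorithm

Fix $\varepsilon>0$, $\delta\in(0,1)$ and a slack $\gamma\in(0,1]$. Set

$$\beta=\gamma/25,\qquad \ell=\lceil C\log(2dm/\delta)\rceil,\qquad p=18(k+\ell),\qquad \bar\tau^2=24\ell\tau^2,$$

$$d_\delta=\big(\sqrt{d-k}+\sqrt{2\log(4/\delta)}\big)^2.$$

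We may assume $m,d\ge p$ in Stages 1 and 2. If $m<p$, add dummy task coordinates, which correspond to zero columns of $A$ and are dropped when querying. If $d<p$, append independent Gaussian coordinates to the inputs during those two stages. Each change increases a dimension by a factor $O(\ell)$ at most, and $d_\delta$ keeps its original value. Now set

$$\bar d=d+k^2,\qquad r_0=\min\Big\{m,\Big\lceil\sqrt{p\bar d}\,\Big\rceil\Big\},\qquad \alpha_r=\begin{cases}r/(9m),&r<m,\\1,&r=m,\end{cases}\qquad s_r=s\sqrt{\alpha_r}.$$

The algorithm reads source data through one routine. For $Q\in\mathbb R^{d\times q}$ with orthonormal columns, $\mathrm{Fit}(w,Q,N)$ draws $q+\lceil(\sqrt N+1+\sqrt{2\ell})^2\rceil$ fresh samples from task $w$. It returns the least-squares coefficient vector of $y$ on $Q^\top x$. Square brackets below collect column vectors into a matrix.

**Algorithm 1.**

*Stage 1: coarse exploration.*

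1. Draw a uniformly random orthonormal basis $o_1,\dots,o_m$ of $\mathbb R^m$, and write $O_r=[o_1,\dots,o_r]$. Let $V$ be the first $p$ columns of $I_{r_0}$. Put $N_X=576\sigma^2d/s_{r_0}^2$ and $N_W=576\bar\tau^2r_0/s_{r_0}^2$.
2. Repeat the following $\lceil\log_2m\rceil+2$ times:
$$Y\leftarrow[\mathrm{Fit}(O_{r_0}Ve_i,I_d,N_X)]_{i\le p},\qquad Q\leftarrow\operatorname{orth}(Y),$$
$$V\leftarrow\operatorname{orth}\big([\mathrm{Fit}(o_j,Q,N_W)]_{j\le r_0}^\top\big).$$
3. Let $\hat U$ hold the top $k$ left singular vectors of the last $Y$. Compute $\hat S$ from the pilot.

*Stage 2: search.* Run steps 4–6 for $r=r_0,2r_0,4r_0,\dots$, capped at $m$.

4. Set $V\leftarrow\operatorname{orth}\big([\mathrm{Fit}(o_j,\hat U,36\bar\tau^2r/(\beta s_r^2))]_{j\le r}^\top\big)$ and $J=O_rV\in\mathbb R^{m\times k}$.
5. Put $N'=4\sigma^2pk/(\beta^3s_r^2)$ and $\hat A=\hat U^\top[\mathrm{Fit}(Je_i,I_d,N')]_{i\le k}$.
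6. Put $\hat W=\hat A^{-1}\hat S$, $\hat L=\|\hat W\|_*$, and
$$\bar L=(1+\beta)\hat L+\frac{2\eta\sqrt{k/\beta}}{s_r},\qquad \hat N=\frac{\sigma^2d_\delta\bar L^2}{(1-\beta)^2\varepsilon^2}.$$
Leave the loop if $r=m$ or $\hat N\le\tau^2mr/s^2$.

*Stage 3: target-aware sampling.*

7. Let $u_1,\dots,u_k$ be an orthonormal basis of left singular vectors of $\hat W$. Put $\pi_i=\sigma_i(\hat W)/\hat L+\beta/k$, reading $0/0$ as $0$.
8. Return $\hat B=\operatorname{orth}\big([\mathrm{Fit}(Ju_i,I_d,\pi_i\hat N+N')]_{i\le k}\big)$.

### 4.3 Results

**Theorem 4.1 (Upper bound).** *Suppose Assumption 4.1 holds and the pilot has accuracy $\eta$. Define*

$$L_\eta=L+\frac{20\eta\sqrt{k/\gamma}}{s},\qquad N_\eta=\frac{\sigma^2d_\delta L_\eta^2}{\varepsilon^2},\qquad n_0=kd+\frac{\tau^2}{s^2}\Big(k\bar d+m\sqrt{k\bar d}\Big).$$

*With probability at least $1-\delta$, Algorithm 1 achieves $\mathcal R(\hat B)\le\varepsilon^2$ and uses*

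$$n_{\rm source}\le(1+\gamma)N_\eta+\widetilde O\Big(\frac{\tau m}{\gamma s}\sqrt{N_\eta}+\frac{n_0}{\gamma^3}\Big).\tag{4}$$

By (3), we have $L_\eta\le(1+\gamma)L$ under either of the conditions

$$\dot n\ge\frac{Ck^2m_T\ell_0}{\gamma^3}\cdot\frac{\sigma^2+b^2}{s^2L^2}\ \ \text{(known environments)},\qquad \dot n\ge\frac{Ck^5\ell_0}{\gamma^6}\Big(\frac{\sigma^2+b^2}{s^2L^2}\Big)^2\ \ \text{(mixed)}.$$

Neither condition involves $\varepsilon$ or $d$. The second shows that known environments are unnecessary.

For the lower bounds we give the learner more power: it may adaptively choose the tasks of its $\dot n$ target samples. It *succeeds with budget $n$* on an instance if, with probability at least $1/2$, it uses at most $n$ source samples and achieves $\mathcal R\le\varepsilon^2$.

For $\varrho\in(0,1)$, the *$\varrho$-neighbourhood* of $(U,B_W)$ consists of the models

$$y=x^\top(U+Z)B_Ww+\xi,\qquad \|Z\|\le\varrho.\tag{5}$$

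The polar decomposition $U+Z=U'T$ has $\|T-I\|\le\varrho$. So (5) is the instance $(U',TB_W)$, which has the same value of $L$.

**Theorem 4.2 (The leading term is optimal around every instance).** *Let $d\ge2k$, and fix any instance satisfying Assumption 4.1. If a learner succeeds with budget $n$ throughout its $\varrho$-neighbourhood, then*

$$(\sqrt n+\sqrt d+3)^2\ge\frac{\sigma^2(D-4\sqrt D)L^2}{\varepsilon^2}-\frac{25\sigma^2k^*d}{\varrho^2s^2}-\frac{20b^2\dot n}{s^2}.$$

Let $n(\varepsilon)$ be the least such budget. Let $\varepsilon\to0$, with $\dot n\to\infty$ and $\dot n=o(\varepsilon^{-2})$. The pilot of [1] has such a size. Theorems 4.1 and 4.2 then give

$$D-4\sqrt D\le\liminf\frac{\varepsilon^2n(\varepsilon)}{\sigma^2L^2}\le\limsup\frac{\varepsilon^2n(\varepsilon)}{\sigma^2L^2}\le(\sqrt D+3)^2.$$

We turn to the second term of (4). Let the target space use coordinates disjoint from the source coordinates. Fix $U$, $\nu$ and the target columns of $B_W$, which determine $\Sigma$ and $b$. Let $\mathcal F_s$ be the family of models (5) with $\|Z\|\le1/2$ and all singular values of $A$ in $[2s,6s]$. Every member has $L\in[L_0/6,L_0/2]$, where $L_0=\operatorname{tr}(\Sigma^{1/2})/s$.

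**Theorem 4.3 (The search cost is necessary).** *Let $d\ge\max\{2k,128\}$, $m\ge64k$ and $s^2\le\sigma^2m$. Put $N=\sigma^2dL_0^2/\varepsilon^2$, and suppose $s^2N\ge C(\sigma^2kd+b^2\dot n)$. A learner that succeeds with budget $n$ throughout $\mathcal F_s$ has*

$$n\ge c\Big(N+\frac{\sigma m}{s}\sqrt N\Big).$$

*If it chooses its source tasks before seeing any data, then $n\ge cNm/k$.*

When $ks^2\le\sigma^2m$, we can take $\tau=O(\sigma)$ on $\mathcal F_s$. With an accurate pilot, both $\varepsilon$-dependent terms of (4) are then tight up to logarithms. In the first benchmark of [1], all three terms are tight.

**Corollary 4.4 (Well-conditioned sources, uniform target).** *Let $\sigma=1$, $m\ge64k$ and $s^2=m/k$. Let the target columns of $B_W$ form $I_k$, and let $\nu$ be uniform on the unit sphere, so that $\Sigma=I_k/k$. Suppose $Ck^3\le\dot n\le kd/8$. For every $\varepsilon\le c$, the least budget that succeeds throughout $\mathcal F_s$ is*

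$$\widetilde\Theta\Big(\frac{k^2d}{m\varepsilon^2}+\frac{k^{3/2}\sqrt d}{\varepsilon}+kd\Big).$$

*A mixed pilot suffices for the upper bound.*

**Comparison with passive learning.** In the setting of Corollary 4.4, Theorem 4.3 shows that every non-adaptive design needs $\Omega(kd/\varepsilon^2)$ samples. Adaptivity reduces the $\varepsilon^{-2}$ term by a factor $m/k$. Once $m$ exceeds $\sqrt{kd}/\varepsilon$, additional source dimensions give no further gain, and the rate becomes $\varepsilon^{-1}$.

**Comparison with previous active learning.** Take $\sigma,\tau,\gamma=\Theta(1)$ and $s=\underline\sigma$, and ignore logarithms. The second-term entry for [1] below comes from the formal version of its theorem.

| | Theorem 4.1 of [1] | This paper |
|---|---|---|
| Leading term | $kd(k^*)^2\min\{k^*,\kappa^2\}\max_i\Vert W_i^*\Vert^2\varepsilon^{-2}$ | $dL^2\varepsilon^{-2}$ |
| Second term | at least $k^3md\,s^{-4/3}\varepsilon^{-4/3}$ | $m\sqrt d\,Ls^{-1}\varepsilon^{-1}$ |
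| Pilot size | grows as $\varepsilon^{-4/3}$ | independent of $\varepsilon$ |
| Known target environments | required | not required |

By (1), the leading term improves by a factor of at least $k\min\{k^*,\kappa^2\}$ on every instance. It improves by a further factor of up to $(k^*)^2$ when one target direction dominates.

For a single target $w_0$ and the $m$ coordinate tasks, [3] obtains the leading term $\sigma^2k(d+m)\|\nu^1\|_1^2\varepsilon^{-2}$. Here $\nu^1$ is the solution of $Av=B_Ww_0$ with least $\ell_1$ norm. In that case $L$ is the least $\ell_2$ norm of a solution, so $L\le\|\nu^1\|_1$.

**Number of tasks.** Stage 3 uses $k$ tasks. The total number of samples taken from all other tasks is bounded independently of $\varepsilon$.

## Appendix A. Result and analysis for the upper bound

We use standard facts about an $a\times q$ matrix $G$ with independent $\mathcal N(0,1)$ entries. For $t\ge0$, each inequality in (G1) and (G2) holds with probability at least $1-e^{-t^2/2}$.

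- **(G1)** $\|G\|\le\sqrt a+\sqrt q+t$, and $\sigma_q(G)\ge\sqrt a-\sqrt q-t$ when $a\ge q$ [15].
- **(G2)** $\|GT\|_F\le(\sqrt a+t)\|T\|_F$ for a fixed matrix $T$. This is Gaussian concentration for a $\|T\|$-Lipschitz function.

Taking $t=\sqrt{2\ell}$ in (G1) gives the following statements, each with probability at least $1-2e^{-\ell}$.

- **(G3)** A $k\times k$ Gaussian matrix has norm at most $\sqrt p$. For $a\ge p$, an $a\times k$ Gaussian matrix has singular values in $[\sqrt a/2,3\sqrt a/2]$, and an $a\times p$ one has norm at most $3\sqrt a$.

The proof uses two events with failure probability $\delta/4$: the pilot guarantee (2), and the use of (G2) in Lemma A.7. Every other event fails with conditional probability $O(e^{-\ell})$ given the past. The number of these events is polynomial in $d,m,\ell$. With a large enough constant in $\ell$, all events hold together with probability at least $1-\delta$. We assume each one as it is introduced.

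### A.1 Offline oracles used in the algorithm

**Lemma A.1 (Least squares).** *Let $\theta=UB_Ww$, and let $Q\in\mathbb R^{d\times q}$ be fixed and orthonormal. Regressing $y$ on $Q^\top x$ with $n\ge q$ samples gives a vector distributed as*

$$Q^\top\theta+\tau_\theta\,g/\sqrt\chi,\qquad \tau_\theta^2=\sigma^2+\|(I-QQ^\top)\theta\|^2,$$

*where $g\sim\mathcal N(0,I_q)$ and $\chi\sim\chi^2_{n-q+1}$ are independent.*

*Proof.* The residual $y-x^\top QQ^\top\theta$ is $\mathcal N(0,\tau_\theta^2)$ and independent of $Q^\top x$. If $X$ is the $n\times q$ design matrix, the error is therefore distributed as $\tau_\theta(X^\top X)^{-1/2}g$. This law is rotation invariant.

For a fixed unit vector $u$, the quantity $1/(u^\top(X^\top X)^{-1}u)$ is the squared distance from a Gaussian vector in $\mathbb R^n$ to the span of $q-1$ independent ones. Its law is $\chi^2_{n-q+1}$. So the norm of the error is distributed as $\tau_\theta\|g\|/\sqrt\chi$, and this determines a rotation-invariant law. ∎

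We may thus analyse the algorithm as if each call to Fit drew a fresh pair $(g,\chi)$. By (G1), a call $\mathrm{Fit}(w,Q,N)$ has $\chi\ge N$ with probability at least $1-e^{-\ell}$. In each batch of calls we condition on the past and on the values $\chi$ of that batch. The vectors $g$ remain independent standard Gaussians.

For any $\lambda\in(0,1]$, the number of samples in one call is at most

$$q+(1+\lambda)N+C\ell/\lambda.\tag{6}$$

**Lemma A.2 (Pilot).** *The accuracies in (3) are attainable.*

*Proof.* We first recall a median selection rule (see [16]). Take $n\ge\ell_0$ independent copies of a random matrix $T$ with $\mathbb E\|T-\mathbb ET\|_F^2\le v$. Form $\ell_0$ group means, each from $\lfloor n/\ell_0\rfloor$ copies.

By Chebyshev's inequality, each mean is within $e_0=\sqrt{8v\ell_0/n}$ of $\mathbb ET$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of them with probability at least $1-e^{-\ell_0/8}\ge1-\delta/4$. Select a mean that lies within $2e_0$ of more than half of the means. Its error is at most $3e_0$.

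Write $z=\hat U^\top x$. For a task with $B_Ww=a$, the pair $(y,z)$ is centred Gaussian, with $\mathbb E[yz]=Ma$ and $\mathbb Ey^2\le\sigma^2+b^2$.

*Known environments.* Let $E_T$ hold the basis of the target space, and put $\Omega=\mathbb E[E_T^\top w_0w_0^\top E_T]$. Then $\operatorname{tr}\Omega\le1$, and $S=B_WE_T\Omega^{1/2}$ is a factor. One sample from each basis task gives the matrix $T=[y_jz_j]_{j\le m_T}\Omega^{1/2}$, whose mean is $MS$. By independence,

$$\mathbb E\|T-MS\|_F^2\le\sum_j\Omega_{jj}\,\mathbb E\|y_jz_j\|^2\le3k(\sigma^2+b^2).$$

Apply the selection rule to $\lfloor\dot n/m_T\rfloor$ copies.

*Mixed samples.* We use a second-moment statistic, in the spirit of [5]. By the Gaussian fourth-moment formula, $T=\frac12y^2(zz^\top-I)$ has mean $M\Sigma M^\top$. Also $\mathbb E\|T\|_F^2\le Ck^2(\sigma^2+b^2)^2$. Apply the selection rule and project onto the positive semidefinite cone. The result $\hat\Sigma$ satisfies

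$$\|\hat\Sigma-M\Sigma M^\top\|_F\le Ck(\sigma^2+b^2)\sqrt{\ell_0/\dot n}.$$

Take $\hat S=\hat\Sigma^{1/2}$ and the factor $S=M^{-1}(M\Sigma M^\top)^{1/2}$. The Powers–Størmer inequality [17] states that $\|P_1^{1/2}-P_2^{1/2}\|_F^2\le\|P_1-P_2\|_*$ for positive semidefinite $P_1,P_2$. Since $\|\cdot\|_*\le\sqrt k\|\cdot\|_F$ on $k\times k$ matrices, (3) follows. ∎

The matrix $\hat U$ depends only on source data, so (2) applies to it.

### A.2 Proofs for the warm-up stage

Write $A_r=AO_r$.

**Lemma A.3 (Random subspaces).** *For all $p\le r\le m$ and $j\le m$,*

$$A_rA_r^\top\succeq\alpha_rH\succeq s_r^2I,\qquad \sigma^2+\|Ao_j\|^2\le\bar\tau^2.$$

*Proof.* The matrix $O_m^\top A^\top H^{-1/2}$ is distributed as $G(G^\top G)^{-1/2}$, where $G$ is an $m\times k$ Gaussian matrix. By (G3), its first $r$ rows have least singular value at least $(\sqrt r/2)/(3\sqrt m/2)$. For $r=m$ that singular value is $1$. This proves the first claim.

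The vector $o_j$ is distributed as $g/\|g\|$. By (G1) and (G2), $\|g\|\ge\sqrt m/2$ and $\|Ag\|\le(1+\sqrt{2\ell})\|A\|_F$. Hence $\|Ao_j\|^2\le24\ell\|A\|_F^2/m$. ∎

For orthonormal $P\in\mathbb R^{a\times k}$ and orthonormal $Q$, call $\sigma_k(P^\top Q)$ their *overlap*. It cannot decrease when the column space of $Q$ is enlarged.

**Lemma A.4 (One power step).** *Let $a\ge p$. Fix an orthonormal $P\in\mathbb R^{a\times k}$, a matrix $F\in\mathbb R^{k\times p}$ with $\sigma_k(F)\ge f>0$, and an invertible $a\times a$ matrix $\Gamma$ with $\|\Gamma\|\le\rho$. Let $Y=PF+\Gamma G$, where $G$ is standard Gaussian. With probability $1-O(e^{-\ell})$, the overlap of $P$ and $\operatorname{orth}(Y)$ is at least*

$$\min\Big\{\frac12,\frac{f}{6\rho\sqrt a}\Big\}.$$

*Proof.* Write $F'=P^\top Y=F+\Psi G_1$, where $\Psi=(P^\top\Gamma\Gamma^\top P)^{1/2}$ and $G_1$ is a $k\times p$ standard Gaussian matrix. Let $\Pi$ project onto the row space of $F$.

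We have $p-k\ge17(k+\ell)\ge(3\sqrt k+2\sqrt{2\ell})^2$. So (G1) gives

$$\|G_1\Pi\|\le2\sqrt k+\sqrt{2\ell}\le\sigma_k(G_1(I-\Pi)).$$

For every unit vector $u$, it follows that

$$\|F'^\top u\|^2\ge\tfrac12\|F^\top u\|^2-\|\Pi G_1^\top\Psi u\|^2+\|(I-\Pi)G_1^\top\Psi u\|^2\ge f^2/2.$$

The column space of $Y$ contains that of $YF'^+=P+\Delta$, where $\Delta=(I-PP^\top)\Gamma GF'^+$. By (G3), $\|\Delta\|\le3\sqrt2\,\rho\sqrt a/f$. Since $P^\top\Delta=0$, the overlap is at least $(1+\|\Delta\|^2)^{-1/2}\ge\min\{1,\|\Delta\|^{-1}\}/\sqrt2$. ∎

**Lemma A.5.** *After Stage 1, the matrix $M=\hat U^\top U$ satisfies $\sigma_k(M)\ge\sqrt3/2$.*

*Proof.* Put $r=r_0$ and $V_0=A_r^\top(A_rA_r^\top)^{-1/2}$. Let $c_V$ be the overlap of $V_0$ and $V$, and let $c_Q$ be that of $U$ and $Q$.

Initially $A_rV=A_p$, and $A_pA_p^\top\succeq\alpha_pH\succeq\alpha_pA_rA_r^\top$. Hence $c_V\ge1/(3\sqrt m)$.

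In the update of $Q$, multiply column $i$ of $Y$ by $\sqrt{\chi_i/N_X}\ge1$. This preserves the column space and gives a matrix $UF+(\sigma/\sqrt{N_X})G$ with $\sigma_k(F)\ge s_rc_V$. Since $\sigma\sqrt{d/N_X}=s_r/24$, Lemma A.4 gives $c_Q\ge\min\{1/2,4c_V\}$.

In the update of $V$, the matrix being orthonormalised is $A_r^\top U^\top Q+\Gamma G$. By Lemmas A.1 and A.3, $\Gamma$ is diagonal with $\|\Gamma\|\le\bar\tau/\sqrt{N_W}$. The signal equals $V_0F$ with $\sigma_k(F)\ge s_rc_Q$. Lemma A.4 shows that the new overlap satisfies $c_V\ge\min\{1/2,4c_Q\}$.

Thus $c_V\ge1/2$ when the last $Y$ is formed. Write this matrix as $Y=UA_rV+E$. Then $\sigma_k(A_rV)\ge s_r/2$, and (G3) gives $\|E\|\le s_r/8$. Consequently

$$\|(I-\hat U\hat U^\top)UA_rV\|\le\sigma_{k+1}(Y)+\|E\|\le2\|E\|\le s_r/4.$$

This yields $\|(I-\hat U\hat U^\top)U\|\le1/2$, which is the claim. ∎

### A.3 Proofs for the search stage

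Fix the factor $S$ from (2).

**Lemma A.6.** *At every level $r$ of Stage 2 we have $AJJ^\top A^\top\succeq(1-\beta)\alpha_rH$. Put $W=(AJ)^{-1}S$, and define $u_i,\pi_i$ as in step 7. Then*

$$\sum_{i\le k}\frac{\|W^\top u_i\|^2}{\pi_i}\le\bar L^2,\qquad \hat N\le\frac{(1+\beta)^2}{(1-\beta)^5}\cdot\frac{N_\eta}{\alpha_r}.\tag{7}$$

*Proof.* The estimates in step 4 form a $k\times r$ matrix $MA_r+E$. By Lemma A.3 and (G3), $\|E\|\le\sqrt\beta\,s_r/2$. The definition of $V$ gives $(MA_r+E)(I-VV^\top)=0$. With Lemma A.5, this implies $\|A_r(I-VV^\top)\|\le\sqrt\beta\,s_r$. Therefore

$$AJJ^\top A^\top\succeq A_rA_r^\top-\beta s_r^2I\succeq(1-\beta)\alpha_rH.$$

In particular,

$$\sigma_k(MAJ)\ge s_r/2,\qquad \|W\|_*\le\frac{L}{\sqrt{(1-\beta)\alpha_r}}.$$

In step 5 we have $\hat A=MAJ+E'$, and (G3) gives $\|E'\|\le\sigma\sqrt{p/N'}$. From $\hat A\hat W=\hat S$ we obtain

$$W-\hat W=(MAJ)^{-1}\big(MS-\hat S+E'\hat W\big).$$

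Hence

$$\|W-\hat W\|_F\le e:=\frac{2\eta}{s_r}+\frac{\beta^{3/2}\hat L}{\sqrt k}.$$

Use $\pi_i\ge\sigma_i(\hat W)/\hat L$ for $\hat W$, and $\pi_i\ge\beta/k$ for $W-\hat W$. The triangle inequality gives

$$\Big(\sum_i\frac{\|W^\top u_i\|^2}{\pi_i}\Big)^{1/2}\le\hat L+e\sqrt{k/\beta}=\bar L.$$

For the second bound in (7), note that $\hat L\le\|W\|_*+\sqrt k\,e$. This implies $(1-\beta)\hat L\le\|W\|_*+2\eta\sqrt k/s_r$, and so

$$\bar L\le\frac{1+\beta}{(1-\beta)^{3/2}\sqrt{\alpha_r}}\Big(L+\frac{4\eta\sqrt{k/\beta}}{s}\Big).$$

The expression in parentheses equals $L_\eta$. ∎

### A.4 Excess risk analysis

**Lemma A.7.** *The output satisfies $\mathcal R(\hat B)\le\varepsilon^2$.*

*Proof.* Multiply the $i$-th estimate in step 8 by $\sqrt{\chi_i}$, where $\chi_i\ge\pi_i\hat N+N'$. Then $\hat B$ spans the columns of

$$Y=UF+\sigma G,\qquad F=AJ[u_1,\dots,u_k]\operatorname{diag}(\sqrt{\chi_i}).$$

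Let $U_\perp$ be an orthonormal complement of $U$. The Gaussian matrices $G_1=U^\top G$ and $G_2=U_\perp^\top G$ are independent.

We have $\sigma_k(F)\ge s_r\sqrt{(1-\beta)N'}\ge\sigma\sqrt p/\beta$. By (G3), $\|\sigma F^{-1}G_1\|\le\beta$. So $F'=F+\sigma G_1$ is invertible, and (7) gives

$$\|F'^{-1}S\|_F^2\le\frac{\|F^{-1}S\|_F^2}{(1-\beta)^2}=\frac1{(1-\beta)^2}\sum_i\frac{\|W^\top u_i\|^2}{\chi_i}\le\frac{\varepsilon^2}{\sigma^2d_\delta}.$$

The columns of $YF'^{-1}S=US+\sigma U_\perp G_2F'^{-1}S$ lie in the span of $\hat B$. Hence

$$\mathcal R(\hat B)\le\sigma^2\|G_2F'^{-1}S\|_F^2.$$

Condition on $G_1$ and apply (G2) to $G_2$, which has $d-k$ rows. With probability at least $1-\delta/4$, the right side is at most $\sigma^2d_\delta\|F'^{-1}S\|_F^2\le\varepsilon^2$. ∎

### A.5 Sample complexity analysis: proof of Theorem 4.1

It remains to count samples. Put $\phi(r)=\tau^2mr/s^2$. Since $ks^2\le\|A\|_F^2\le\tau^2m$, we have $kr\le\phi(r)$. The definitions also give

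$$s_r^{-2}\le\frac{9m}{rs^2},\qquad r_0\le2\sqrt{p\bar d},\qquad \frac m{r_0}\le1+\frac m{\sqrt{p\bar d}}.$$

It follows that

$$\phi(r_0)=\widetilde O(n_0),\qquad \frac{\sigma^2p\bar d}{s_r^2}=\widetilde O(n_0)\quad\text{for all }r\ge r_0.\tag{8}$$

*Stage 1.* By (6), one round costs $O(pd+pN_X+r_0p+r_0N_W)$. The first two terms are $\widetilde O(n_0)$ by (8), and the last two are $\widetilde O(\phi(r_0))$. There are $O(\log m)$ rounds, so the stage costs $\widetilde O(n_0)$.

*Stage 2.* At level $r$, step 4 costs $\widetilde O(\phi(r)/\beta)$. Step 5 costs $O(kd+kN')$, which is $\widetilde O(n_0/\beta^3)$ by (8) and $k^2\le\bar d$. There are $O(\log m)$ levels.

Let $r$ be the last level. If $r>r_0$, the preceding level $r'\ge r/2$ failed the stopping test. By (7),

$$\frac{\tau^2mr'}{s^2}<\frac{2N_\eta}{\alpha_{r'}}=\frac{18mN_\eta}{r'}.$$

Thus $r\le9s\sqrt{N_\eta}/\tau$. Whether or not $r>r_0$, we conclude that

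$$\phi(r)\le\phi(r_0)+\frac{9\tau m}{s}\sqrt{N_\eta}.\tag{9}$$

*Stage 3.* Apply (6) with $\lambda=\beta$, and use $\sum_i\pi_i\le1+\beta$. The cost is at most $(1+\beta)^2\hat N+\widetilde O(n_0/\beta^3)$.

If $r<m$, then $\hat N\le\phi(r)$, and (9) applies. If $r=m$, then (7) gives

$$(1+\beta)^2\hat N\le(1-\beta)^{-9}N_\eta\le(1+18\beta)N_\eta\le(1+\gamma)N_\eta.$$

Adding the three stages proves (4). ∎

## Appendix B. Results and analysis for the lower bounds

By stopping the learner or adding unused samples, we may assume that it takes exactly $n$ source samples and $\dot n$ target samples. Let $X$ be the $n\times d$ matrix of source inputs. It is standard Gaussian whichever tasks are chosen.

We draw $Z$ in (5) with independent $\mathcal N(0,\rho^2)$ entries, where $\rho=\varrho/(5\sqrt d)$. By (G1), $\|Z\|\le\varrho$ with probability at least $1-e^{-9/2}$. The matrix $A$ is either fixed or random and independent of $Z$. For a fixed factor $S$, the error in model (5) is

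$$\mathcal R=\|(I-\hat B\hat B^\top)(U+Z)S\|_F^2.$$

The *transcript* consists of all tasks, all samples and the learner's internal randomness. Each task is chosen using only the earlier transcript. The sampling rule therefore contributes no parameter-dependent factor to the likelihood.

### B.1 Reduction to an information bound

**Lemma B.1.** *Fix a matrix $K$ of the same shape as $S$, with $\langle K,S\rangle>0$. Write $a_t=B_Ww_t$, and define*

$$\Xi=\sum_t\|K^\top a_t\|^2x_tx_t^\top,\qquad \omega=\frac{\operatorname{tr}((I-\hat B\hat B^\top)\Xi)}D,\qquad v=\frac{\sigma^2\langle K,S\rangle^2}{\omega+\sigma^2\|K\|_F^2/\rho^2},$$

*where the sum runs over all source and target samples. Then $\mathbb P\big(\mathcal R\le v(D-4\sqrt D)\big)\le e^{-4}$.*

*Proof.* Condition on $A$ and the transcript. The posterior of $Z$ is Gaussian, and its precision is the quadratic form

$$\frac{\|Z\|_F^2}{\rho^2}+\frac1{\sigma^2}\sum_t(x_t^\top Za_t)^2.$$

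Every real symmetric matrix is orthogonally similar to one with constant diagonal. So the orthogonal complement of $\hat B$ has an orthonormal basis $q_1,\dots,q_D$ with $q_j^\top\Xi q_j=\omega$. Extend it to an orthonormal basis of $\mathbb R^d$, and put $z_j=Z^\top q_j$.

Given all the other $z_i$, the vector $z_j$ is Gaussian with precision

$$\Lambda_j=\rho^{-2}I+\sigma^{-2}\sum_t(q_j^\top x_t)^2a_ta_t^\top.$$

For $j\le D$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(S^\top\Lambda_j^{-1}S)\ge\frac{\langle K,S\rangle^2}{\operatorname{tr}(K^\top\Lambda_jK)}=v.$$

A Gaussian vector $g$ with any mean and covariance $\Gamma$ satisfies, for $\lambda>0$,

$$\mathbb Ee^{-\lambda\|g\|^2}\le\det(I+2\lambda\Gamma)^{-1/2}\le(1+2\lambda\operatorname{tr}\Gamma)^{-1/2}.$$

Now $\mathcal R=\sum_{j\le D}\|S^\top(U^\top q_j+z_j)\|^2$, and the $j$-th term depends only on $z_j$. Applying the last bound conditionally, one term at a time, gives

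$$\mathbb Ee^{-\lambda\mathcal R}\le(1+2\lambda v)^{-D/2}\le e^{-D\lambda v+D\lambda^2v^2}.$$

Markov's inequality with $\lambda v=2/\sqrt D$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

Choose $S$ with $k^*$ columns. Take a thin singular value decomposition $H^{-1/2}S=P\Delta Q^\top$, and put $K=H^{-1/2}PQ^\top$. Then

$$\langle K,S\rangle=L,\qquad \|K\|\le1/s,\qquad \|K\|_F^2\le k^*/s^2,\qquad \|K^\top A\|\le1.$$

So $\|K^\top a_t\|\le1$ for source samples, and $\|K^\top a_t\|\le b/s$ for target samples. Therefore

$$\omega\le\|X\|^2+\frac{b^2}{s^2D}\sum_{t\text{ target}}\|x_t\|^2.$$

Use (G1), Markov's inequality and $d\le2D$. With probability at least $0.88$,

$$\omega\le(\sqrt n+\sqrt d+3)^2+20b^2\dot n/s^2.$$

Under the prior, the learner succeeds with probability at least $0.49$. Hence success, this bound on $\omega$, and the inequality $\mathcal R>v(D-4\sqrt D)$ hold together with positive probability. On that event,

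$$\frac{\sigma^2(D-4\sqrt D)L^2}{\varepsilon^2}\le\omega+\frac{25\sigma^2k^*d}{\varrho^2s^2}.$$

The theorem follows. ∎

### B.3 How quickly informative tasks can be found

**Lemma B.2.** *Let $A$ have independent $\mathcal N(0,h)$ entries, with $h\le16\sigma^2$. Every source task $w_t$ chosen by the learner satisfies*

$$\mathbb E\|Aw_t\|^2\le Ch\Big(k+\frac{hn}{\sigma^2}\Big).$$

*Proof.* Fix a unit vector $u\in\mathbb R^k$. Then $a=A^\top u$ is $\mathcal N(0,hI_m)$ and is independent of $(I-uu^\top)A$.

Condition on $Z$, on $(I-uu^\top)A$ and on the transcript. Target responses do not involve $A$. So the conditional law of $a$ is $\mathcal N(\mu_u,\Gamma_u)$, where

$$\Gamma_u^{-1}=\frac Ih+\frac1{\sigma^2}\sum_{j\text{ source}}\big(x_j^\top(U+Z)u\big)^2w_jw_j^\top.$$

We have $I-(I+P)^{-1}\preceq P$ for $P\succeq0$. It follows that

$$\Gamma_u\preceq hI,\qquad \operatorname{tr}(I-\Gamma_u/h)\le\Phi:=\frac{h\|X(U+Z)\|^2}{\sigma^2}.$$

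By a Gaussian integral, the conditional expectation of $e^{\|a\|^2/(4h)}$ is

$$\det\Big(I-\frac{\Gamma_u}{2h}\Big)^{-1/2}\exp\Big(\frac1{4h}\mu_u^\top\Big(I-\frac{\Gamma_u}{2h}\Big)^{-1}\mu_u\Big)\ge2^{m/2}e^{-\Phi/2}e^{\|\mu_u\|^2/(4h)}.$$

The inequality uses $\det(2I-\Gamma_u/h)\le e^{\operatorname{tr}(I-\Gamma_u/h)}$. The unconditional expectation equals $2^{m/2}$. Hence

$$\mathbb E\exp\Big(\frac{\|\mu_u\|^2}{4h}-\frac\Phi2\Big)\le1.\tag{10}$$

Under the same conditioning, $w_t$ is fixed. So $\zeta_u=\langle A^\top u-\mu_u,w_t\rangle$ is centred Gaussian with variance at most $h$, which gives

$$\mathbb Ee^{\zeta_u^2/(4h)}\le\sqrt2.\tag{11}$$

Let $u$ range over a $1/2$-net of the unit sphere with at most $5^k$ points. Sum (10) and (11) over the net and apply Jensen's inequality. This gives

$$\mathbb E\max_u\|\mu_u\|^2\le Ch(k+\mathbb E\Phi),\qquad \mathbb E\max_u\zeta_u^2\le Chk.$$

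By the net property,

$$\|Aw_t\|\le2\max_u\langle A^\top u,w_t\rangle\le2\max_u(\|\mu_u\|+|\zeta_u|).$$

Finally, $X$ is independent of $Z$, the matrix $U+Z$ has rank at most $k$, and $\mathbb E\|U+Z\|^2\le C$. So (G1) gives $\mathbb E\Phi\le Ch(n+k)/\sigma^2$. The claim follows because $h\le16\sigma^2$. ∎

### B.4 Proof of Theorem 4.3

Take $\varrho=1/2$, and draw $A$ as in Lemma B.2 with $h=16s^2/m$. Since $\sqrt k+3\le\sqrt m/2$, (G1) shows that the model lies in $\mathcal F_s$ with probability at least $1-3e^{-9/2}$. The learner therefore succeeds with probability at least $0.48$.

Take a thin singular value decomposition $S=P\Delta Q^\top$, and put $K=PQ^\top$. Then $\langle K,S\rangle=sL_0$, $\|K\|\le1$ and $\|K\|_F^2\le k$. Each input $x_t$ is independent of $(A,w_t)$, so

$$\mathbb E\omega\le\frac{\mathbb E\operatorname{tr}\Xi}D\le2(I_n+b^2\dot n),\qquad I_n:=\sum_{t\text{ source}}\mathbb E\|Aw_t\|^2.$$

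With probability at least $0.9$ we have $\omega\le20(I_n+b^2\dot n)$. Also $D-4\sqrt D\ge d/4$. Intersecting events as in Section B.2, we obtain from Lemma B.1 that

$$s^2N/4\le20(I_n+b^2\dot n)+100\sigma^2kd.$$

The hypothesis on $N$ now gives $I_n\ge cs^2N$. We bound $I_n$ in three ways.

1. We have $I_n\le n\,\mathbb E\|A\|^2\le Cns^2$. Hence $n\ge cN$.
2. By Lemma B.2, $I_n\le C(nhk+n^2h^2/\sigma^2)\le C'(\sigma^2k^2+n^2h^2/\sigma^2)$. The hypothesis on $N$ absorbs the term $\sigma^2k^2\le\sigma^2kd$. Thus $nh/\sigma\ge cs\sqrt N$, which gives $n\ge c\sigma m\sqrt N/s$.
3. If the source tasks are chosen before any data are seen, then $I_n\le nhk$. Hence $n\ge cNm/k$. ∎

If $s^2=m/k$ and $k\ge C\log m$, every column of the random $A$ has norm $\Theta(1)$ with probability at least $0.99$. In that case the same proof applies to the subfamily whose source columns are normalised as in [1].

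### B.5 Proof of Corollary 4.4

Here $b=1$, $L_0=k/\sqrt m$, and

$$N=\frac{k^2d}{m\varepsilon^2},\qquad \frac ms\sqrt N=\frac{k^{3/2}\sqrt d}\varepsilon.$$

The condition on $\dot n$ forces $d\ge8Ck^2$.

*Upper bound.* On $\mathcal F_s$, Assumption 4.1 holds with this $s$, with $\tau^2=82$, and with target norm bound $3/2$. Take $\delta=1/2$ and $\gamma=1$. By (3), a mixed pilot has $\eta\le1$, so $L_\eta\le21L_0$ and $N_\eta=O(N)$. Since $\bar d\le2d$, we also have $n_0=O(kd)$. Now apply Theorem 4.1.

*Lower bound.* Since $s^2N=kd/\varepsilon^2$, Theorem 4.3 applies for $\varepsilon\le c$ and gives the first two terms.

For the third term, suppose $n\le kd/8$. Fix an admissible $A$, draw $Z$ with $\varrho=1/2$, and condition on the transcript. Consider the subspace

$$\{\Delta\in\mathbb R^{d\times k}:\ \hat B^\top\Delta=0,\ \ x_t^\top\Delta a_t=0\text{ for all }t\}.$$

Its dimension is $q\ge kD-n-\dot n\ge kd/4$. Let $\Pi$ be the orthogonal projection onto it. The likelihood does not depend on $\Pi Z$, so $\Pi Z$ keeps its prior law. Therefore

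$$\mathcal R=\tfrac1k\|(I-\hat B\hat B^\top)(U+Z)\|_F^2\ge\tfrac1k\|\Pi U+\Pi Z\|_F^2.$$

The right side stochastically dominates $\rho^2\chi_q^2/k$. Since $q$ exceeds a large constant, $\chi_q^2>q/4$ with probability at least $0.9$. On that event $\mathcal R>\rho^2d/16=1/1600$. For $\varepsilon\le1/40$, this contradicts a success probability of at least $0.49$ under the prior. ∎

## Appendix C. Limitations

- **Model.** As in the theory of [1], the model is bilinear, the inputs are isotropic Gaussian, and the source space is a ball. Our sharp constant relies on the exact law in Lemma A.1.
- **Prior knowledge.** The algorithm needs no bound on the condition number, but it uses $k,\sigma,s,\tau$ and $b$.
- **Scope of optimality.** The leading term is optimal around every instance. The search term is proved necessary over well-conditioned families whose targets lie in separate coordinates, and it may be avoidable on other families. We do not claim that the pilot size, or the $k^2$ in $\bar d$, is optimal.
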